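# A Short Proof of Ontology Identification from Interpretations in $\mathcal{EL}^{\mathrm{rhs}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in ontology learning is whether a TBox can be recovered from finitely many of its finite models without an oracle. Klarman and Britz gave a procedure for $\mathcal{EL}^{\mathrm{rhs}}$ which unravels products of the given models until individuals repeat. We give a short, self-contained proof of its correctness. Individuals are ranked by the least depth of a concept describing them, and one structural induction shows that only walks of decreasing rank are needed after the first step. The printed procedure contains two slips, each of which makes the literal theorem false. We give counterexamples and prove the corrected theorem for every target TBox and every admissible learning set.

## 1 Introduction

Data that conforms to an ontology carries information about its axioms. If the data also refutes every inclusion that the ontology does not entail, then it determines the ontology up to equivalence. This does not yet give a learning algorithm. Cyclic data satisfies inclusions of unbounded depth, and a learner without an oracle must know when it has collected enough of them.

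Klarman and Britz [1] studied this problem for $\mathcal{EL}^{\mathrm{rhs}}$, the fragment of the Description Logic $\mathcal{EL}$ [2] with no existential restrictions on left-hand sides. Their main result [1, Theorem 5] says that a hypothesis read off truncated unravellings of products of the data is equivalent to the target. Their proof passes through minimal models, splits the target into two parts, saturates concepts into infinite trees, analyses recurrent subtrees, and then exchanges the target axioms for the learned ones one at a time.

We replace these steps by a descent argument. An existential consequence of a concept comes either from one of its own conjuncts or from an axiom. In the first case the depth of the concept drops, which cannot happen all the way around a cycle. In the second case the consequence follows from concept names alone, and the hypothesis has an axiom for those names. The proof uses only finite concepts and leaves the target TBox untouched.

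Two corrections to the printed construction are necessary. The unravelling must stop as the text of [1] describes, since the pseudocode stops too early. Also, the axiom for concepts with no instances in the data lacks a conjunct. We add no assumption on the target or the data.

Sections 2 and 3 fix the notation and the learning model. Section 4 gives two lemmas on existential restrictions, the first of which also yields finite learning sets. Section 5 defines the hypothesis, explains the corrections and proves the main theorem. Section 6 discusses related work and Section 7 concludes. Routine verifications are given in full in the appendix, and no outside result is used.

## 2 Description Logic Preliminaries

We fix finite sets $N_C$ of concept names and $N_R$ of role names. All concepts and interpretations are over this vocabulary. The $\mathcal{EL}$ *concepts* are given by

$$D,E ::= \top \mid A \mid D\sqcap E \mid \exists r.D \qquad (A\in N_C,\ r\in N_R).$$

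The *depth* of a concept is the nesting depth of its existential restrictions. Reading $\top$ as the empty conjunction, every concept is a conjunction of names and existential restrictions, called its *conjuncts*. An $\mathcal L^{\sqcap}$ *concept* is a conjunction of names. We identify it with its set of names, so there are finitely many, and we reserve the letter $C$ for them. An $\mathcal{EL}^{\mathrm{rhs}}$ *TBox* is a finite set of axioms $C\sqsubseteq G$, where $G$ is any $\mathcal{EL}$ concept.

An *interpretation* is a non-empty directed graph whose nodes, the *individuals*, are labelled with sets of concept names and whose edges are labelled with role names. We write $p\models E$ when the individual $p$ satisfies $E$. Thus $p\models A$ iff $A$ labels $p$, conjunction has its usual meaning, and $p\models\exists r.E$ iff some $r$-successor of $p$ satisfies $E$. An interpretation satisfies $D\sqsubseteq E$ if all its individuals satisfying $D$ satisfy $E$. Models, entailment and equivalence of TBoxes are defined as usual.

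The *full interpretation* has one individual, carrying every concept name and a loop for every role. This individual satisfies all concepts, so the full interpretation is a model of every TBox.

The *covering concept* of a finite tree-shaped interpretation is defined recursively. Its conjuncts are the names at the root and, for each $r$-edge leaving the root, the concept $\exists r.D$, where $D$ covers the subtree below that edge. Deleting conjuncts from a concept, at any depth, can only weaken it.

## 3 Learning Model

We use the model of [1], specialized to $\mathcal{EL}^{\mathrm{rhs}}$.

**Definition 1 (TIP, admissibility).** A *TBox Identification Problem* (TIP) is a pair $(\mathcal T,\mathcal S)$ of an $\mathcal{EL}^{\mathrm{rhs}}$ TBox $\mathcal T$, the *target*, and a finite set $\mathcal S$ of finite models of $\mathcal T$, the *learning set*. It is *admissible* if every inclusion $C\sqsubseteq E$ not entailed by $\mathcal T$ fails in some member of $\mathcal S$.

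The learner receives $\mathcal S$ and the vocabulary, and must compute a TBox equivalent to $\mathcal T$. From now on $\mathcal T$ is fixed, and we abbreviate $\mathcal T\models D\sqsubseteq E$ to $D\preceq E$. In an admissible TIP, for every $\mathcal L^{\sqcap}$ concept $C$ and every concept $E$,

$$C\preceq E \quad\text{iff}\quad \text{every member of }\mathcal S\text{ satisfies } C\sqsubseteq E. \tag{1}$$

## 4 Witnesses and Finite Learning Sets

The argument uses two notions, both relative to $\mathcal T$. The learner computes neither of them.

**Definition 2 (Witness, description).** A concept $F$ is an *$r$-witness* of $D$ if $\exists r.F$ is

- (a) a conjunct of $D$, or
- (b) a conjunct of $G$, for some axiom $C\sqsubseteq G$ of $\mathcal T$ with $D\preceq C$.

A concept $D$ *describes* an individual $p$ if, for all concepts $E$, we have $p\models E$ iff $D\preceq E$.

A concept has only finitely many witnesses. They account for all its existential consequences, by the following form of a well-known property of $\mathcal{EL}$ [3,4]. The proof, given in the appendix, joins countermodels under a new root.

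**Lemma 1 (Witness lemma).** *$D\preceq\exists r.E$ iff $F\preceq E$ for some $r$-witness $F$ of $D$.*

By choosing a strongest witness, we can pass from a described individual to a described successor.

**Lemma 2 (Successor lemma).** *Let $D$ describe an individual $p$ of a model of $\mathcal T$, and let $p\models\exists r.E$. Then $p$ has an $r$-successor $q\models E$ that is described by an $r$-witness of $D$.*

*Proof.* The set of $r$-witnesses $F$ of $D$ with $F\preceq E$ is finite, and it is non-empty by Lemma 1. Choose $F$ minimal in this set under the preorder $\preceq$. As $D\preceq\exists r.F$, some $r$-successor $q$ of $p$ satisfies $F$. We are in a model of $\mathcal T$, so $q$ satisfies every $G$ with $F\preceq G$, including $E$.

Conversely, let $q\models G$. Then $p\models\exists r.(F\sqcap G)$, so Lemma 1 gives an $r$-witness $F'$ of $D$ with $F'\preceq F\sqcap G$. Since $F'\preceq F\preceq E$, minimality yields $F\preceq F'\preceq G$. Hence $F$ describes $q$. ❑

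Lemma 1 also gives the existence of admissible learning sets [1, Theorem 2]. The main theorem does not depend on this fact.

**Theorem 1 (Finite learning sets in $\mathcal{EL}^{\mathrm{rhs}}$).** *There is a finite model $\mathcal I$ of $\mathcal T$ such that $(\mathcal T,\{\mathcal I\})$ is admissible.*

## 5 Learning Algorithm

Let $(\mathcal T,\mathcal S)$ be an admissible TIP. For an $\mathcal L^{\sqcap}$ concept $C$, let $\mathcal S(C)=\{(\mathcal I_1,d_1),\dots,(\mathcal I_k,d_k)\}$ consist of all pairs of a member of $\mathcal S$ and one of its individuals satisfying $C$. Form the product

$$\mathcal P_C=\mathcal I_1\times\dots\times\mathcal I_k, \qquad\text{with root } p_C=(d_1,\dots,d_k).$$

A tuple carries a concept name iff all its components do, and there is an $r$-edge between two tuples iff there is one in every component. For $k=0$ the product is the full interpretation. We regard the products for different $C$ as disjoint. A tuple satisfies exactly the concepts common to its components, so (1) gives the following.

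**Lemma 3 (Product lemma).** *$\mathcal P_C$ is a model of $\mathcal T$, and $C$ describes $p_C$.*

A *walk* is a sequence $p_0r_1p_1\dots r_np_n$, with $n\ge0$, in which each $p_i$ with $i\geq 1$ is an $r_i$-successor of $p_{i-1}$. It is *basic* if $p_1,\dots,p_n$ are pairwise distinct. Note that $p_0$ may occur a second time. A non-empty prefix-closed set of walks from $p_0$ forms a tree: each walk carries the names of its last individual, and $wrq$ is an $r$-successor of $w$.

**Definition 3 (Hypothesis TBox).** For each $\mathcal L^{\sqcap}$ concept $C$, take any finite prefix-closed set of walks from $p_C$ containing all basic walks from $p_C$. Let $U_C$ be the covering concept of this tree. The *hypothesis TBox* $\mathcal H$ consists of the axioms $C\sqsubseteq U_C$.

The procedure described in the text of [1, Section 5] cuts a branch just before a tuple occurs on it for the third time. This keeps all basic walks, so it is an instance of Definition 3. When $\mathcal S(C)=\emptyset$, the same rule produces the axiom

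$$C\sqsubseteq \bigsqcap N_C\ \sqcap\ \bigsqcap_{r\in N_R}\exists r.\bigsqcap N_C. \tag{2}$$

The printed construction departs from this in two places, and both departures are errors. The admissibility of the following examples is checked in the appendix.

*Example 1.* Step 5 of Algorithm 2 in [1] already forbids a return to the tuple of an ancestor. Let $\mathcal T=\{A\sqsubseteq\exists r.\exists r.A\}$. Let $\mathcal S$ consist of one model with individuals $a,b,c$, with $r$-edges $(a,b)$ and $(b,a)$, and with $A$ true only at $a$. Starting from $a$, the pseudocode stops at $b$, and the hypothesis is equivalent to $\{A\sqsubseteq\exists r.\top\}$. This does not entail $\mathcal T$. Exempting the root from the ancestor test is enough to make the pseudocode keep all basic walks.

*Example 2.* For $\mathcal S(C)=\emptyset$, Definition 5 in [1] uses (2) without the initial $\bigsqcap N_C$. Let $\mathcal T=\{A\sqsubseteq B\sqcap\exists r.A\}$. Let $\mathcal S$ consist of one model with no edges and two individuals, labelled $\{B\}$ and $\emptyset$. The printed hypothesis is equivalent to $\{A\sqsubseteq\exists r.(A\sqcap B)\}$, which does not entail $A\sqsubseteq B$.

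With these two points corrected, Theorem 5 of [1] is a case of the following.

**Theorem 2 (Correct identification in $\mathcal{EL}^{\mathrm{rhs}}$).** *For every admissible TIP $(\mathcal T,\mathcal S)$, every hypothesis TBox $\mathcal H$ as in Definition 3 is equivalent to $\mathcal T$.*

*Proof.* The tree covered by $U_C$ consists of walks from $p_C$, so $p_C\models U_C$. By Lemma 3, $C\preceq U_C$. Thus $\mathcal T$ entails $\mathcal H$.

For the converse, call an individual $p$ of one of the products *ranked* if some concept describes it, and let $\operatorname{rk}(p)$ be the least depth of such a concept. By Lemma 3, each $p_C$ has rank $0$. For ranked $p$, let $K(p)$ be the covering concept of the tree of walks from $p$ through ranked individuals of strictly decreasing rank. That is,

$$K(p)=\bigsqcap\{A\in N_C\mid p\models A\}\ \sqcap\ \bigsqcap\{\exists r.K(q)\mid q\text{ is a ranked $r$-successor of }p,\ \operatorname{rk}(q)<\operatorname{rk}(p)\}.$$

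A walk of decreasing rank repeats no individual, so putting one edge in front of it gives a basic walk. Hence, for every ranked $r$-successor $q$ of $p_C$, the concept $\exists r.K(q)$ arises from $U_C$ by deleting conjuncts, and

$$\mathcal H\models C\sqsubseteq\exists r.K(q). \tag{3}$$

*Claim. If $p$ is ranked and $p\models E$, then $\mathcal H\models K(p)\sqsubseteq E$.*

We use induction on $E$, for all $p$ at once. The cases of $\top$, names and conjunctions are immediate. Let $E=\exists r.E'$, and let $D$ be a concept of depth $\operatorname{rk}(p)$ describing $p$. By Lemma 2, some $r$-successor $q\models E'$ of $p$ is described by an $r$-witness $F$ of $D$. We follow the two cases of Definition 2.

(a) Suppose $\exists r.F$ is a conjunct of $D$. Then $F$ has smaller depth than $D$, so $\operatorname{rk}(q)<\operatorname{rk}(p)$. By the definition of $K(p)$ and the induction hypothesis, $\mathcal H$ entails
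$$K(p)\sqsubseteq\exists r.K(q)\sqsubseteq\exists r.E'.$$

(b) Otherwise there is an $\mathcal L^{\sqcap}$ concept $C$ with $D\preceq C\preceq\exists r.F\preceq\exists r.E'$. Then $p\models C$, so every name in $C$ is a conjunct of $K(p)$. Also $p_C\models\exists r.E'$ by Lemma 3, so Lemma 2 gives a ranked $r$-successor $q'\models E'$ of $p_C$. By (3) and the induction hypothesis, $\mathcal H$ entails
$$K(p)\sqsubseteq C\sqsubseteq\exists r.K(q')\sqsubseteq\exists r.E'.$$

This proves the claim. Now let $C\sqsubseteq G$ be an axiom of $\mathcal T$. Then $p_C\models G$ by Lemma 3. Since $p_C$ has rank $0$, the concept $K(p_C)$ is the conjunction of the names at $p_C$, all of which are conjuncts of $U_C$. So, by the claim, $\mathcal H$ entails $C\sqsubseteq K(p_C)\sqsubseteq G$. ❑

The hypothesis built from exactly the basic walks is computable from $\mathcal S$ and the vocabulary. Theorems 1 and 2 therefore show that $\mathcal{EL}^{\mathrm{rhs}}$ is finitely learnable without an oracle. If $\mathcal S$ has $n\geq1$ individuals in total, then each product has at most $n^n$ individuals, and basic walks have length at most $n^n$. This recovers the double exponential time bound of [1].

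## 6 Related Work

The learning model, the hypothesis construction and the identification theorem are due to Klarman and Britz [1]. We know of no other proof of that theorem, and of no earlier record of the two corrections.

Our auxiliary tools are standard. Lemma 1 is a variant of the analysis of existential consequences by Lutz and Wolter [3] and Konev et al. [4], and the model in Theorem 1 is the usual canonical model. Products have long been used to compute least common subsumers [5].

The closest technique is that of Zarrieß and Turhan [6]. They bound the depth to which a product of canonical models must be unravelled to give a least common subsumer, when one exists. The idea of bounding depth by separating the successors supplied by a concept from those supplied by the TBox is already present in that line of work. There the TBox is known and may be used to expand the truncated concept. In Theorem 2 the truncated concepts must regenerate the TBox themselves, which is what case (b) establishes.

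Finite bases for all $\mathcal{EL}$ inclusions true in a finite interpretation are constructed in [7,8], among others. Hosemann et al. [8] choose a representative concept for each definable set, much as we assign $K(p)$ to each ranked individual. Such bases allow existential restrictions on the left and are in general stronger than the target. Without them, a finite basis need not exist [7]. Accordingly, our proof uses the finiteness of $\mathcal T$, in the choice of a minimal witness.

Other models give the learner different information. Konev et al. [9] allow membership and equivalence queries. Funk, Hosemann and Lutz [10] characterize $\mathcal{EL}$ ontologies with atomic left-hand sides by suitably chosen positive and negative pointed examples. Theorem 2 concerns an arbitrary admissible set of positive examples.

## 7 Conclusions and Outlook

Correct identification in $\mathcal{EL}^{\mathrm{rhs}}$ follows from two elementary facts about witnesses and products, the choice of a strongest witness, and one structural induction. The proof also explains the stopping rule: only the root ever needs to be visited twice on a branch, and Example 1 shows that this second visit can be necessary. Case (b) relies on left-hand sides being conjunctions of names. The argument therefore does not address the corresponding conjecture of [1] for $\mathcal{EL}^{\mathrm{lhs}}$, where existential restrictions occur only on the left.

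## References

1. Klarman, S., Britz, K.: Ontology learning from interpretations in lightweight description logics. In: Proc. of Inductive Logic Programming (ILP-15). (2015)
2. Baader, F., Brandt, S., Lutz, C.: Pushing the $\mathcal{EL}$ envelope. In: Proc. of IJCAI-05. (2005)
3. Lutz, C., Wolter, F.: Deciding inseparability and conservative extensions in the description logic $\mathcal{EL}$. Journal of Symbolic Computation **45**(2) (2010) 194–228
4. Konev, B., Ludwig, M., Walther, D., Wolter, F.: The logical difference for the lightweight description logic $\mathcal{EL}$. Journal of Artificial Intelligence Research **44** (2012) 633–708
5. Baader, F., Küsters, R., Molitor, R.: Computing least common subsumers in description logics with existential restrictions. In: Proc. of IJCAI-99. (1999)
6. Zarrieß, B., Turhan, A.Y.: Most specific generalizations w.r.t. general $\mathcal{EL}$-TBoxes. In: Proc. of IJCAI-13. (2013)
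7. Guimarães, R., Ozaki, A., Persia, C., Sertkaya, B.: Mining $\mathcal{EL}^{\bot}$ bases with adaptable role depth. arXiv:2102.10689 (2021)
8. Hosemann, S., Jung, J.C., Lutz, C., Rudolph, S.: Fitting ontologies and constraints to relational structures. arXiv:2508.13176 (2025)
9. Konev, B., Lutz, C., Ozaki, A., Wolter, F.: Exact learning of lightweight description logic ontologies. arXiv:1709.07314 (2017)
10. Funk, M., Hosemann, S., Lutz, C.: Finite characterizability of $\mathcal{EL}$ and $\mathcal{ELI}$ ontologies. arXiv:2612.17234 (2026)

## Appendix

**Proof of Lemma 1.**

Every $r$-witness $F$ of $D$ satisfies $D\preceq\exists r.F$, which gives one direction. For the other, suppose that no $r$-witness $F$ satisfies $F\preceq E$. For each role $s$ and each $s$-witness $F$ of $D$, take a model of $\mathcal T$ with an individual $e_{s,F}\models F$. For $s=r$ choose it so that $e_{r,F}\not\models E$, and for $s\ne r$ use the full interpretation. To the disjoint union of these models add an individual $d$, labelled $\{A\mid D\preceq A\}$, with an $s$-edge to each $e_{s,F}$.

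The old individuals have no new successors, so they satisfy the same concepts as before. By construction, $d$ satisfies each conjunct of $D$, and each conjunct of $G$ for every axiom $C\sqsubseteq G$ with $D\preceq C$. Moreover, $d\models C$ implies $D\preceq C$, because $C$ is a conjunction of names. We thus have a model of $\mathcal T$ in which $d\models D$ and $d\not\models\exists r.E$. ❑

**Proof of Theorem 1.**

Take as individuals the $\mathcal L^{\sqcap}$ concepts and the subconcepts of $\mathcal T$. Label $D$ with $\{A\mid D\preceq A\}$, and let its $r$-successors be its $r$-witnesses. By induction on $E$, the individual $D$ satisfies $E$ iff $D\preceq E$; the existential step is Lemma 1. So this interpretation is a model of $\mathcal T$, and whenever $C\not\preceq E$, the individual $C$ refutes $C\sqsubseteq E$. ❑

**Proof of Lemma 3.**

By induction on $E$, a tuple satisfies $E$ iff all its components do. For the existential step, an $r$-successor of a tuple is exactly a choice of an $r$-successor in each component. For $k=0$ both sides always hold. Every axiom true in all factors is therefore true in $\mathcal P_C$. Further, $p_C\models E$ iff every member of $\mathcal S$ satisfies $C\sqsubseteq E$, which by (1) means $C\preceq E$. ❑

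**Admissibility in Examples 1 and 2.**

Both interpretations are models of their targets. In both, the isolated unlabelled individual refutes every non-tautological inclusion $\top\sqsubseteq E$.

In Example 1, an instance of $A$ in any model of $\mathcal T$ starts an infinite $r$-walk with $A$ at all even positions. By induction on concepts, those true at $a$ hold at all even positions and those true at $b$ hold at all odd positions. So $a\models E$ implies $A\preceq E$, and $a$ refutes every other inclusion $A\sqsubseteq E$.

In Example 2, the individual labelled $\{B\}$ refutes every non-tautological inclusion $B\sqsubseteq E$. By induction, $A\preceq E$ for every $E$, so nothing needs refuting for the left-hand sides $A$ and $A\sqcap B$. ❑
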